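# A Sharp Penalty Threshold for the Local Convergence of a Distributed Augmented Lagrangian Method on Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the accelerated distributed augmented Lagrangian (ADAL) method for separable nonconvex problems with linear coupling constraints. Suppose that a penalty $e>0$ makes the augmented Lagrangian strongly convex near a local minimum, and that each constraint couples at most $q\ge2$ agents. The available convergence guarantees require a penalty parameter $\rho$ of order $qe$. We remove the factor $q$. With a common stepsize $\tau\in(0,1]$, exact local solution of the subproblems, and a start near the solution, ADAL converges whenever $e/\rho\le(4-q\tau(2+\tau))/(4-2\tau)$. If this inequality fails, ADAL diverges on some quadratic problem of the class. In particular, $\rho\ge2e$ suffices for $\tau\le1/q$, as it does for the centralized method of multipliers. For the constraint-dependent stepsize rule, we determine the worst-case threshold within a factor of two. We also prove local convergence for $\rho\ge3e$ and a common $\tau\le1/q$ when the augmented Lagrangian only has quadratic growth, provided that the local problems are reducible to cones, which may be nonconvex. The rate is linear under an error bound that holds for smooth costs and polyhedral local sets.**

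***Index Terms*—Augmented Lagrangian (AL), distributed optimization, nonconvex optimization, penalty parameter.**

## I. Introduction

Resource allocation, network control, and estimation often lead to problems in which several agents have private costs and constraints and share a few linear equations:

$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N A_ix_i=b,\quad x_i\in\mathcal X_i,\ \ i=1,\dots,N.\tag{1}$$

Here $\mathcal X_i\subseteq\mathbb R^{n_i}$ and $A_i\in\mathbb R^{m\times n_i}$. The ADAL method [2] solves (1) by parallel minimization of local augmented Lagrangians, followed by relaxed primal and dual updates. Chatzipanagiotis and Zavlanos [1, Theorem 2] showed that it converges locally for smooth nonconvex $f_i$ and convex $\mathcal X_i$, under a strong second-order condition, if $\rho$ is sufficiently large.

The size of $\rho$ matters: in the experiments of [1], larger penalties led to worse objective values. Let $e$ be a penalty that makes the AL locally strongly convex. The centralized method of multipliers converges for $\rho\ge2e$ [3]. If every constraint couples $q$ agents and the stepsize is $\tau$, the proof in [1, Lemma 5 and (39)] covers $\rho\tau(1-q\tau)\ge2e$, which forces $\rho\ge8qe$. We show that this gap is due to the analysis. Our contributions are the following.

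1) For a common stepsize and $q\ge2$, we find exactly the pairs $(\rho,\tau)$, $\tau\le1$, for which ADAL is locally convergent and stable on all problems with given $e$ and $q$. At $\tau=1/q$, a value used in the experiments of [1] but excluded by its theory, the condition is $\rho\ge2e$. Convergence holds under variational strong convexity, which is weaker than the assumptions of [1].

2) Let constraint $j$ couple $q_j$ agents and have its own stepsize $\tau_j\le1/q_j$. Under the same assumption, $\rho\ge2e\,\tau_{\max}/\tau_{\min}$ is sufficient, and $\rho\ge e\,\tau_{\max}/\tau_{\min}$ is necessary in the worst case.

3) With the constant 3 in place of 2, quadratic growth can replace strong convexity if the local problems are cone reducible. This covers mixed-integer, complementarity, and cardinality constraints.

The multipliers need not be unique. All results are local, and the region of attraction depends on the problem.

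### A. Related Literature

The closest results with explicit penalty bounds concern progressive decoupling. Apply Rockafellar's method [4] to the allocations $A_ix_i$, with $q$ agents per constraint. The squared distance to the linkage subspace is then $\|\sum_iA_ix_i-b\|^2/q$. The elicitation level is therefore $qe$, and the proximal parameter must exceed it.

Evens, Latafat, and Patrinos [5] allow separate primal and dual relaxation parameters and need monotonicity only relative to solutions. For $q_j=q$ and $\tau_j=1/q$, ADAL is an instance of their method (Remark 2), and at elicitation level $qe$ their condition reads $\rho>2qe$. Their analysis applies to general operators. By using separability, we obtain $\rho\ge2e$ for the same iteration.

Xie, Yang, and Li [7] prove local convergence of the two-block alternating direction method under strong variational sufficiency, for sufficiently large penalties. Global results for large penalties are given in [8] for a proximal Jacobi scheme, and in [9] for two blocks under prox-regularity and subtransversality. These global results neither imply ours nor follow from them. For the centralized method, convergence under ordinary second-order sufficiency is studied in [10], [11].

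Our proof uses the shifted multiplier of [1], [2] and two classical ideas. One is independent randomization over agents, as in Cassels' proof of the Shapley–Folkman–Starr theorem [12]. The other is the inequality of Zames and Falb [13], whose use in analyzing optimization algorithms was developed in [14]. The new step is to randomize over each agent's past iterates. This shows that rapid oscillations see only the nonconvexity of a single agent.

Section II describes the method. Section III proves convergence, and Section IV gives the lower bounds.

## II. Preliminaries

Let $F_i$ equal $f_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. Put $f(x)=\sum_if_i(x_i)$, $F(x)=\sum_iF_i(x_i)$, and $A=[A_1\dots A_N]$. We write $\|y\|_E^2=y^\top Ey$. The symbol $\partial$ denotes the regular (Fréchet) subdifferential, so $\partial F(x)=\prod_i\partial F_i(x_i)$ [15, Proposition 10.5].

The centralized method minimizes

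$$F(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$$

and then adds $\rho(Ax-b)$ to $\lambda$. On the problem $\min\{-e'x^2/2:x=0\}$ with $0<e'<\rho$, it multiplies $\lambda$ by $-e'/(\rho-e')$. Convergence for every $e'<e$ thus requires $\rho\ge2e$.

### A. ADAL Algorithm

Let $\mathcal I_j$ be the set of agents $i$ for which row $j$ of $A_i$ is nonzero, and let $q_j=|\mathcal I_j|\ge1$ be the degree of constraint $j$. Put $T=\operatorname{diag}(\tau_1,\dots,\tau_m)$ with all $\tau_j>0$, and $\tau_{\max}=\max_j\tau_j$. Agent $i$ stores a vector $y_i^k\in\mathbb R^m$, which is written $A_ix_i^k$ in [1]. Let $r^k=\sum_iy_i^k-b$. Let $B_i$ be a closed ball centered at the $i$th block of the local minimum $x^*$ under study.

**Algorithm 1 (ADAL).** Choose $\lambda^1$ and $y_i^1$, with $[y_i^1]_j=0$ for $i\notin\mathcal I_j$. For $k=1,2,\dots$, compute

$$\hat x_i^k\in\operatorname*{argmin}_{x_i\in B_i}\ F_i(x_i)+\langle\lambda^k,A_ix_i\rangle+\frac\rho2\|A_ix_i-y_i^k+r^k\|^2,\tag{2}$$

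$$y_i^{k+1}=y_i^k+T(A_i\hat x_i^k-y_i^k),\qquad\lambda^{k+1}=\lambda^k+\rho Tr^{k+1}.\tag{3}$$

*Remark 1:* The balls express that the subproblems are solved locally, as is usual in nonconvex AL theory [3], [4]. Some such convention is also needed in [1], because a global solution of a subproblem may lie near a different local minimum. Lemma 1 shows that the balls are inactive. Any minimizer may be selected in (2).

## III. Convergence of ADAL

Fix $E=\operatorname{diag}(e_1,\dots,e_m)$ with $e_j\ge0$. The basic case is $E=eI$. We always assume the following.

**A1)** Each $F_i$ is proper and lower semicontinuous.

**A2)** The point $x^*$ is feasible, and there are $\lambda^*$ and $\kappa>0$ such that, for all $x\in\prod_iB_i$,

$$F(x)+\langle\lambda^*,Ax-b\rangle+\tfrac12\|Ax-b\|_E^2\ge F(x^*)+\kappa\|x-x^*\|^2.$$

The multiplier set $\mathcal M=\{\mu:-A^\top\mu\in\partial F(x^*)\}$ is closed and contains $\lambda^*$. Write $v^\mu=-A^\top\mu$ and $v^*=-A^\top\lambda^*$. Let $\mathcal U_\delta$ be the set of $x$ with $\|x_i-x_i^*\|<\delta$ for all $i$. Let $\Gamma_\delta$ be the set of pairs $(x,v)$ with $x\in\mathcal U_\delta$ and

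$$v_i\in\partial F_i(x_i),\quad\|v_i-v_i^*\|<\delta,\quad F_i(x_i)<F_i(x_i^*)+\delta\quad\text{for all }i.$$

Note that $\Gamma_\delta$ is a Cartesian product over the agents. We need **one** of the next two assumptions.

**A3)** For some $\delta,\kappa'>0$, all $(x,v)\in\Gamma_\delta$, and all $x'\in\mathcal U_\delta$,

$$F(x')\ge F(x)+\langle v,x'-x\rangle-\tfrac12\|A(x'-x)\|_E^2+\kappa'\|x'-x\|^2.$$

**A4)** Near $x_i^*$, each $F_i$ has the form $\tilde f_i+\psi_i\circ G_i$. Here $\tilde f_i$ and $G_i$ are $C^2$, $G_i(x_i^*)=0$, and $G_i'(x_i^*)$ is surjective. The function $\psi_i$ is proper, lower semicontinuous, and positively homogeneous, with $\psi_i(0)=0$.

Assumption (A3) is the inequality form of Rockafellar's variational strong convexity [6], applied to the AL. In the setting of [1], the $f_i$ are $C^2$, the $\mathcal X_i$ are closed and convex, $(x^*,\lambda^*)$ is a KKT pair, and $\nabla^2f(x^*)$ is positive definite on $\ker A$. Then

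$$\nabla^2f(x^*)+eA^\top A\succ0\tag{4}$$

for some $e$ [1, Lemma 4]. For every such $e$, Taylor's theorem gives (A2) and (A3) with $E=eI$ and small balls.

Assumption (A4) is cone reducibility [16] without the requirement of convexity. It holds if $f_i$ is $C^2$ and $\mathcal X_i$ is locally a finite union of polyhedra. It also holds if $f_i$ is $C^2$ and $\mathcal X_i$ is given by $C^2$ equalities and inequalities whose active gradients are linearly independent. Under (A4), the ordinary second-order sufficient condition on the critical cone gives (A2) for some $E$; see the Appendix.

Put $\varepsilon_j=e_j/\rho$. We consider three parameter conditions, each imposed for all $j$.

**P1)** $\tau_j=\tau\le1$, $q_j\le q$ for some $q\ge2$, and $\displaystyle\varepsilon_j\le\frac{4-q\tau(2+\tau)}{4-2\tau}$.

**P2)** $\tau_j\le1/q_j$ and $\varepsilon_j\le\tau_j/(2\tau_{\max})$.

**P3)** $\tau_j\le1/q_j$ and $\varepsilon_j\le\tau_j/(3\tau_{\max})$.

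Each implies $\tau_j\le1$ and $\varepsilon_j\le1$. Throughout this section we assume

**(H)** (A1) and (A2) hold, together with either (A3) and one of (P1), (P2), or (A4) and (P3).

The plan is to split the updates (3) into scalar linear systems. We derive two inequalities from (2), sum them along the trajectory, and compare the result with the frequency response of each system. The letter $C$ denotes constants that depend on the problem and the parameters, but not on the iteration, the trajectory, or the reference multiplier.

Fix a reference multiplier $\mu\in\mathcal M$, put $y_i^*=A_ix_i^*$, and define

$$d_i^k=\hat x_i^k-x_i^*,\qquad s_i^k=A_id_i^k,\qquad t_i^k=y_i^k-y_i^*,$$

$$U^k=\frac{\lambda^k-\mu}\rho+(I-T)r^k,\qquad p_i^k=U^k+Tr^k+s_i^k-t_i^k,$$

$$v_i^k=-A_i^\top(\mu+\rho p_i^k),\qquad R_k(\mu)^2=\|y^k-y^*\|^2+\|\lambda^k-\mu\|^2.$$

The vector $v^k$ does not depend on $\mu$. We have $r^k=\sum_it_i^k$, and (3) gives $U^{k+1}=(\lambda^k-\mu)/\rho+r^{k+1}$. Hence

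$$t_i^{k+1}=t_i^k+T(s_i^k-t_i^k),\qquad U^{k+1}=U^k+T\sum_is_i^k.\tag{5}$$

Let $g_i(x_i)=F_i(x_i)-F_i(x_i^*)+\langle\mu,A_i(x_i-x_i^*)\rangle$. Expanding the square in (2) shows that $\hat x_i^k$ maximizes

$$\langle s_i^k-p_i^k,A_i(x_i-x_i^*)\rangle-\frac{g_i(x_i)}\rho-\frac12\|A_i(x_i-x_i^*)\|^2\tag{6}$$

over $B_i$, where $s_i^k-p_i^k=t_i^k-r^k-(\lambda^k-\mu)/\rho$.

***Lemma 1:*** For every $\delta>0$ there is $\delta_1>0$ such that $R_k(\lambda^*)\le\delta_1$ implies that each $\hat x_i^k$ is interior to $B_i$ and $(\hat x^k,v^k)\in\Gamma_\delta$.

*Proof:* Minimizers exist by (A1). Take $\mu=\lambda^*$. Apply (A2) with only block $i$ varied, use $e_j\le\rho$, and compare the values of (6) at $\hat x_i^k$ and $x_i^*$. This gives

$$\kappa\|d_i^k\|^2\le g_i(\hat x_i^k)+\frac\rho2\|s_i^k\|^2\le\rho\langle s_i^k-p_i^k,s_i^k\rangle\le C\delta_1\|d_i^k\|.$$

Thus $\|d_i^k\|$, $\|v_i^k-v_i^*\|$, and $F_i(\hat x_i^k)-F_i(x_i^*)$ are at most $C\delta_1$ for $\delta_1\le1$. For small $\delta_1$ the minimizer is interior, and Fermat's rule gives $v_i^k\in\partial F_i(\hat x_i^k)$. ■

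***Lemma 2:*** There are $\delta,\kappa_0>0$ with $\mathcal U_\delta\subseteq\prod_iB_i$ such that every $\mu$ with $(x^*,v^\mu)\in\Gamma_\delta$ satisfies

$$\sum_ig_i(x_i)+\tfrac12\|A(x-x^*)\|_E^2\ge0\quad\text{for }x\in\mathcal U_\delta,\tag{7}$$

$$\langle v-v^\mu,x-x^*\rangle+\|A(x-x^*)\|_E^2\ge\kappa_0\|x-x^*\|^2\quad\text{for }(x,v)\in\Gamma_\delta.\tag{8}$$

The proof is in the Appendix. We fix this $\delta$, taken no larger than the one in (A3) when that assumption is used, and we consider only such $\mu$.

We now decompose (5). For each constraint $j$, collect the $j$th entries of $s_i^k$, $i\in\mathcal I_j$, into a vector in $\mathbb R^{q_j}$. Do the same for $t_i^k$ and $p_i^k$. Express these vectors in an orthonormal basis whose first element is $(1,\dots,1)/\sqrt{q_j}$, and call each coordinate a *mode*.

- For the first coordinate, the *mean mode*, put $a=q_j$ and $u^k=\sqrt{q_j}\,[U^k]_j$.
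- For the other coordinates, the *difference modes*, put $a=0$ and $u^k=0$.

With $\tau=\tau_j$, $\varepsilon=\varepsilon_j$, and $\sigma=a\tau$, the scalar coordinates of every mode obey

$$t^{k+1}=(1-\tau)t^k+\tau s^k,\quad u^{k+1}=u^k+\sigma s^k,\quad p^k=u^k+s^k-(1-\sigma)t^k.\tag{9}$$

*Remark 2:* Suppose that $q_j=q$ and $\tau_j=1/q$ for all $j$. The input $s-p$ of (6) then equals $t$ in the difference modes and $-u$ in the mean modes, with $u^{k+1}=u^k+s^k$. This is the iteration of [5] with relaxation parameters $1/q$ and $1$.

In Lemmas 3–5, fix $K$ such that $(\hat x^k,v^k)\in\Gamma_\delta$ for $1\le k\le K$. Replace $d^k$ and $s^k$ by zero outside this range. Continue $t,u,p$ by (9) for $k>K$, and set them to zero for $k\le0$. This does not change $t^k$ or $u^k$ for $1\le k\le K+1$. We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of sequences indexed by $\mathbb Z$, and $(\pi*s)^k=\sum_l\pi_ls^{k-l}$.

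Summing (8) directly would produce the term $\varepsilon a\|s\|_2^2$, which is the source of the factor $q$. In the next lemma, the degree multiplies only a time average of $s$.

***Lemma 3:*** For every probability distribution $\pi$ on $\{0,1,\dots\}$,

$$\sum_{\rm modes}\Big(-\langle p,s\rangle_2+\varepsilon\|s\|_2^2+\varepsilon(a-1)\|\pi*s\|_2^2\Big)\ge\frac{\kappa_0}\rho\|d\|_2^2.\tag{10}$$

*Proof:* Fix $k\in\mathbb Z$ and draw $l_1,\dots,l_N$ independently from $\pi$. Give agent $i$ the pair $(\hat x_i^{k-l_i},v_i^{k-l_i})$, or the pair $(x_i^*,v_i^\mu)$ if $k-l_i\notin[1,K]$. Since $\Gamma_\delta$ is a product, the assembled pair lies in $\Gamma_\delta$. By (8),

$$-\rho\sum_i\langle p_i^{k-l_i},s_i^{k-l_i}\rangle+\Big\|\sum_is_i^{k-l_i}\Big\|_E^2\ge\kappa_0\sum_i\|d_i^{k-l_i}\|^2.$$

By independence, the expectation of the second term is

$$\Big\|\sum_i(\pi*s_i)^k\Big\|_E^2+\sum_i\Big(\sum_l\pi_l\|s_i^{k-l}\|_E^2-\|(\pi*s_i)^k\|_E^2\Big).$$

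Take expectations, sum over $k\in\mathbb Z$, and divide by $\rho$. The change to modes is orthogonal, and the sum over agents in constraint $j$ is $\sqrt{q_j}$ times its mean mode. This gives (10). ■

Next, put $\alpha_j=\varepsilon_j$ in the case (A3), and $\alpha_j=1$ in the case (A4). In each mode of constraint $j$, let $\alpha=\alpha_j$ and $w=\alpha s-p$.

***Lemma 4:*** For every probability distribution $\chi$ on $\{1,2,\dots\}$,

$$\sum_{\rm modes}\langle w-\chi*w,s\rangle_2\ge0.\tag{11}$$

*Proof:* Let $\Lambda=\operatorname{diag}(\alpha_j)$ and $w_i^k=\Lambda s_i^k-p_i^k$, and define

$$V_i(w)=\sup_{\|x_i-x_i^*\|<\delta}\Big\{\langle w,A_i(x_i-x_i^*)\rangle-\frac{g_i(x_i)}\rho-\frac12\|A_i(x_i-x_i^*)\|_\Lambda^2\Big\}.$$

Taking $x_i=x_i^*$ shows that $V_i\ge0$. Since $\alpha_j\ge\varepsilon_j$, inequality (7) with only block $i$ varied gives $V_i(0)=0$.

For $1\le k\le K$, the supremum defining $V_i(w_i^k)$ is attained at $\hat x_i^k$. When $\Lambda=I$, this follows from (6). In the case (A3), apply that assumption at $(\hat x^k,v^k)$ with only block $i$ varied. With $s'=A_i(x_i-x_i^*)$, it gives

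$$\frac{g_i(x_i)}\rho+\frac12\|s'\|_\Lambda^2\ge\frac{g_i(\hat x_i^k)}\rho+\frac12\|s_i^k\|_\Lambda^2+\langle w_i^k,s'-s_i^k\rangle,$$

which is the same assertion. Consequently, for $l\ge1$,

$$\langle w_i^k-w_i^{k-l},s_i^k\rangle\ge V_i(w_i^k)-V_i(w_i^{k-l}).$$

The sum of the right side over $1\le k\le K$ is nonnegative, because $V_i\ge0$ and $V_i(w_i^k)=0$ for $k\le0$. Sum over $i$ and average over $l$. ■

We take $\chi_l=\theta(1-\theta)^{l-1}$ with $\theta\in(0,1]$, and add $c\ge0$ times (11) to (10). The contribution of one mode is

$$J=-\langle p,s\rangle_2+\varepsilon\|s\|_2^2+\varepsilon(a-1)\|\pi*s\|_2^2+c\langle w-\chi*w,s\rangle_2.$$

For complex $z$, put $\zeta=z-1$ and $\Pi(z)=\sum_l\pi_lz^{-l}$. Define

$$P(z)=1+\frac\sigma\zeta-\frac{(1-\sigma)\tau}{\zeta+\tau},\tag{12}$$

$$\Omega(z)=\operatorname{Re}\Big[P+\frac{c\,\zeta(P-\alpha)}{\zeta+\theta}\Big]-\varepsilon-\varepsilon(a-1)|\Pi|^2.$$

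***Lemma 5:*** If $\Omega(z)\ge0$ for all $z\ne1$ with $|z|=1$, then

$$J\le\frac{(u^1)^2-(u^{K+1})^2}{2\sigma}+C(|u^1|+|t^1|)\|s\|_2,\tag{13}$$

where the fraction is omitted for difference modes.

*Proof:* Write $\tilde s(z)=\sum_ks^kz^{-k}$, and similarly for the other sequences. By (9),

$$\tilde t=\frac{t^1+\tau\tilde s}{\zeta+\tau},\qquad\tilde u=\frac{u^1+\sigma\tilde s}\zeta,\qquad1-\tilde\chi=\frac\zeta{\zeta+\theta}.$$

The transforms of $p-u$ and $w-\chi*w$ are therefore, respectively,

$$\Big(P-\frac\sigma\zeta\Big)\tilde s-\frac{(1-\sigma)t^1}{\zeta+\tau}$$

and

$$-\frac{\zeta(P-\alpha)}{\zeta+\theta}\,\tilde s-\frac{u^1}{\zeta+\theta}+\frac{(1-\sigma)\zeta t^1}{(\zeta+\theta)(\zeta+\tau)}.$$

The rational coefficients have poles only at $1-\tau$ and $1-\theta$, which lie inside the unit disc. Hence both sequences are square summable, and the terms containing $u^1$ or $t^1$ have norm at most $C(|u^1|+|t^1|)$.

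For a mean mode, squaring $u^{k+1}=u^k+\sigma s^k$ and summing gives

$$-\langle u,s\rangle_2=\frac{(u^1)^2-(u^{K+1})^2}{2\sigma}+\frac\sigma2\|s\|_2^2.$$

Also, $\operatorname{Re}(\sigma/\zeta)=-\sigma/2$ on the unit circle. By Parseval's identity and the Cauchy–Schwarz inequality, $J$ is at most the right side of (13) minus the mean of $\Omega|\tilde s|^2$ over the unit circle. ■

***Lemma 6:*** There is a choice of $\pi$, $\theta$, and $c$, common to all modes, for which $\Omega(z)\ge0$ in every mode whenever $|z|=1$ and $z\ne1$.

*Proof:* Put $\xi=|\zeta|^2\in(0,4]$, $\nu=1-\xi/4\ge0$, and $\beta=1-\tau/2$. Then $\operatorname{Re}\zeta=-\xi/2$ and

$$D_\tau:=|\zeta+\tau|^2=\tau^2+(1-\tau)\xi=\tau^2\nu+\beta^2\xi.$$

Since $a=\sigma/\tau$, the function $\Omega$ is affine in $\sigma$:

$$\Omega=(1-\sigma)\Omega_0+\sigma\Omega_1.\tag{14}$$

Here $\Omega_0$ is obtained with $P=\zeta/(\zeta+\tau)$ and $a=0$, for which $\operatorname{Re}P=\beta\xi/D_\tau$. Likewise, $\Omega_1$ is obtained with $P=1+1/\zeta$ and $a=1/\tau$, for which $\operatorname{Re}P=1/2$.

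*Case (A3).* Here $\alpha=\varepsilon$. Take $\pi_0=\pi_1=1/2$, $\theta=1$, and $c=h-1/2$, with $h\ge1/2$ chosen below. We have $|\Pi|^2=\nu$, $\zeta^2/z=-\xi$, and $\operatorname{Re}(\zeta/z)=\xi/2$. Therefore

$$\Omega_1=h-\frac{h\varepsilon\xi}2-\frac{\varepsilon\nu}\tau=\Big(h-\frac\varepsilon\tau\Big)\nu+\frac h4(1-2\varepsilon)\xi,\tag{15}$$

$$\begin{aligned}\frac{D_\tau\Omega_0}\xi&=\beta-c\Big(\tau-\frac\xi2\Big)-\frac{\varepsilon h}2D_\tau\\&=\Big(1-h\tau-\frac{\varepsilon h\tau^2}2\Big)\nu+\frac{h\beta}2(1-\varepsilon\beta)\xi.\end{aligned}\tag{16}$$

Under (P2), choose $h=1/(2\tau_{\max})$. Then $\varepsilon\le h\tau\le1/2$, so (15) and (16) are nonnegative. Since $0\le\sigma\le1$, so is (14).

Under (P1), choose $h=\beta/\tau$ and put $\gamma=1-\varepsilon\beta$. Substituting (15) and (16) in (14) gives

$$\begin{aligned}D_\tau\Omega={}&\sigma\tau(\beta-\varepsilon)\,\nu^2+\Big[\frac{\tau\gamma}2+a\Big(\beta\gamma+\frac{\beta\tau^2}2-\tau\Big)\Big]\nu\xi\\&+\frac{\beta^2}{2\tau}\Big(\gamma-\frac{\sigma(2+\tau)}4\Big)\xi^2.\end{aligned}$$

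Condition (P1) says that $\gamma\ge q\tau(2+\tau)/4$. As $\sigma\le q\tau$, the last coefficient is nonnegative. As $q\ge2$, we also have $\gamma\ge\tau(1+\tau/2)$. It follows that $\varepsilon\beta\le1-\tau\le\beta^2$ and

$$\beta\gamma+\frac{\beta\tau^2}2-\tau\ge\frac{\tau^2(1-\tau)}2\ge0.$$

Thus the other two coefficients are nonnegative as well.

*Case (A4).* Here $\alpha=1$. Take $\theta=\tau_{\max}$, $\pi=\chi$, and $c=(1-\theta)/3$. Then $|\Pi|^2=\theta^2/D_\theta$, and (P3) gives $\varepsilon\le\tau/(3\theta)\le1/3$. We obtain

$$\begin{aligned}D_\theta\Omega_1&=\frac{D_\theta}2+c\Big(\theta-\frac\xi2\Big)-\varepsilon(1-\theta)\xi-\frac{\varepsilon\theta^2}\tau\\&=\theta\Big(\frac\theta6+\frac13-\frac{\varepsilon\theta}\tau\Big)+(1-\theta)\Big(\frac13-\varepsilon\Big)\xi\ge0.\end{aligned}$$

Using $\tau\le\theta$, we also obtain

$$\begin{aligned}\frac{D_\theta D_\tau\Omega_0}\xi&=\beta D_\theta-c\tau\Big(\theta+\tau-\frac{\theta\tau}2-\frac\xi2\Big)-\varepsilon(1-\theta)D_\tau\\&\ge(\beta-1+\theta)\theta^2+(1-\theta)\Big(\beta-\frac{1-\tau}3\Big)\xi\ge0.\end{aligned}$$

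Again $0\le\sigma\le1$, and (14) finishes the proof. ■

These lemmas give a stability estimate, which takes the place of the Lyapunov decrease in [1].

***Theorem 1:*** Assume (H). There are $\delta_0,C>0$ such that, if $\mu\in\mathcal M$, $\|\mu-\lambda^*\|\le\delta_0$, and $R_1(\mu)\le\delta_0$, then

$$\sup_kR_k(\mu)^2+\sum_{k=1}^\infty\big(\|\hat x^k-x^*\|^2+\|y^k-y^*\|^2\big)\le CR_1(\mu)^2.\tag{17}$$

*Proof:* For small $\delta_0$ we have $(x^*,v^\mu)\in\Gamma_\delta$. Write $R=R_1(\mu)$, and suppose that $(\hat x^k,v^k)\in\Gamma_\delta$ for $1\le k\le K$. Lemmas 3–6 yield

$$\frac{\kappa_0}\rho\|d\|_2^2+\frac12\|U^{K+1}\|_{T^{-1}}^2\le CR^2+CR\|d\|_2.$$

Hence $\|d\|_2\le CR$ and $\|U^{K+1}\|\le CR$. The first recursion in (9) gives $\|t\|_2\le C|t^1|+\|s\|_2$ in every mode. Since $\lambda^k-\mu=\rho(U^k-(I-T)r^k)$, we conclude that

$$R_{K+1}(\mu)^2+\sum_{k=1}^K\big(\|\hat x^k-x^*\|^2+\|y^k-y^*\|^2\big)\le C_1^2R^2,\tag{18}$$

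where $C_1\ge1$ is independent of $K$ and $\mu$.

Choose $\delta_0$ with $(C_1+1)\delta_0\le\delta_1$. By Lemma 1, the supposition holds for $K=1$. If it holds for $K$, then (18) gives $R_{K+1}(\lambda^*)\le\delta_1$, so it holds for $K+1$. Thus (18) holds for every $K$, which proves (17). ■

For the rate we use the following error bound: for some $\delta',C>0$,

$$\operatorname{dist}(\lambda,\mathcal M)\le C\big(\|x-x^*\|+\|v+A^\top\lambda\|\big)\tag{19}$$

whenever $(x,v)\in\Gamma_{\delta'}$ and $\|\lambda-\lambda^*\|<\delta'$. We can now state the main result.

***Theorem 2:*** Assume (A1) and (A2). Assume also either (A3) with (P1) or (P2), or (A4) with (P3). Let $(y^1,\lambda^1)$ be sufficiently close to $(y^*,\lambda^*)$.

(a) The iterates satisfy $\hat x^k\to x^*$ and $y^k\to y^*$, with square-summable errors, and $\lambda^k$ converges to an element of $\mathcal M$.

(b) If (19) holds, all three sequences converge R-linearly. In particular, this is so if every $f_i$ is $C^2$ and every $\mathcal X_i$ is a convex polyhedron.

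*Proof:* (a) By Theorem 1 with $\mu=\lambda^*$, the primal errors are square summable, and we may assume that $R_k(\lambda^*)\le\delta_0/2$ for all $k$. Let $\mu$ be a cluster point of $\lambda^k$. Pass to the limit in (2) along a corresponding subsequence, using lower semicontinuity. It follows that $x_i^*$ minimizes

$$F_i(x_i)+\langle\mu,A_ix_i\rangle+\frac\rho2\|A_i(x_i-x_i^*)\|^2$$

over $B_i$. Hence $\mu\in\mathcal M$. Theorem 1, restarted at iteration $l$, gives $\sup_{k\ge l}R_k(\mu)\le CR_l(\mu)$. The right side tends to zero along the subsequence, so $\lambda^k\to\mu$.

(b) By Theorem 1 and Lemma 1, a sufficiently close start keeps $(\hat x^k,v^k,\lambda^k)$ in the range of (19). Put $\Delta_k=\min_{\mu'\in\mathcal M}R_k(\mu')$. Since

$$v_i^k+A_i^\top\lambda^k=-\rho A_i^\top(r^k+s_i^k-t_i^k),$$

the bound (19) gives $\Delta_k\le C(\|\hat x^k-x^*\|+\|y^k-y^*\|)$.

A multiplier attaining $\Delta_l$ lies within $\delta_0$ of $\lambda^*$. Restarting Theorem 1 at iteration $l$ with this multiplier gives

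$$S_l:=\sum_{k\ge l}\Delta_k^2\le C\Delta_l^2=C(S_l-S_{l+1}).$$

Thus $S_l$, and with it $\Delta_l$, decays geometrically. The same application of (17) gives $R_l(\mu)+\|\hat x^l-x^*\|\le C\Delta_l$ for the limit $\mu$. This proves the rate.

Finally, let $f$ be $C^2$ and let $\mathcal X=\prod_i\mathcal X_i$ be polyhedral. For $x\in\mathcal X$ near $x^*$, the normal cones satisfy $\mathcal N_{\mathcal X}(x)\subseteq\mathcal N_{\mathcal X}(x^*)$. For $v\in\partial F(x)$, the distance from $-\nabla f(x^*)-A^\top\lambda$ to $\mathcal N_{\mathcal X}(x^*)$ is therefore at most $\|v+A^\top\lambda\|+C\|x-x^*\|$. Hoffman's theorem [17] bounds the distance to a nonempty polyhedron by a constant times the violation of its inequalities. Applied to $\mathcal M$, it gives (19). ■

*Remark 3:* In the setting of [1], take any $e$ satisfying (4). Theorem 2 then applies for all $\tau_j\le1/q_j$ and $\rho\ge2e\,\tau_{\max}/\tau_{\min}$, where $\tau_{\min}=\min_j\tau_j$. The Lyapunov function of [1] is equivalent to $R_k(\lambda^*)^2$, so the initialization requirements are of the same kind. The dual limit is $\lambda^*$ when the multiplier is unique. Otherwise it can depend on the starting point.

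## IV. Sharpness of the Bounds

We now show that (P1) cannot be relaxed, and that the stepsize ratio in (P2) cannot be removed.

***Theorem 3:*** Let $e,\rho>0$. In each case below, there is a problem with quadratic $f_i$, $\mathcal X_i=\mathbb R$, $x^*=0$, and $\lambda^*=0$ that satisfies (4) and has strongly convex subproblems. On this problem, ADAL with the subproblems solved over $\mathbb R$ has unbounded trajectories starting arbitrarily close to $(y^*,\lambda^*)$.

(a) All constraints have a given degree $q\ge2$ and a given stepsize $\tau\in(0,1]$, and

$$\frac e\rho>\frac{4-q\tau(2+\tau)}{4-2\tau}.$$

(b) There are two constraints of degree 2 with given stepsizes $0<\tau_2\le\tau_1\le1/2$, and $e/\rho>\tau_2/\tau_1$.

In both cases, (17) fails for every choice of the balls $B_i$.

*Proof:* We take $b=0$ and homogeneous quadratic costs, so the iteration is linear. Given a vector $x$ and a complex number $z$ with $|z|>1$, put $\hat x^k=z^kx$. In each mode, put $t^k=\tau s^k/(\zeta+\tau)$ and $u^k=\sigma s^k/\zeta$. Then (9) holds with $p^k=P(z)s^k$. These sequences form a complex trajectory of ADAL provided that

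$$\nabla f_i(\hat x_i^k)+\rho A_i^\top p_i^k=0\quad\text{for all }i.\tag{20}$$

For real $x\ne0$, the real part of this trajectory is unbounded and can be scaled to start arbitrarily near zero. It agrees with Algorithm 1 until it leaves the balls, which rules out (17). It remains to satisfy (20).

(a) Take $N>q$ scalar agents. Impose $\sum_{i\in S}x_i=0$ for every set $S$ of $q$ agents. Each agent appears in $n=\binom{N-1}{q-1}$ constraints, and each pair in $n(q-1)/(N-1)$ constraints. Hence

$$A^\top A\succeq n\,\frac{N-q}{N-1}\,I.$$

For $\sigma=q\tau$, formula (12) gives

$$P(-1)=\frac{4-q\tau(2+\tau)}{4-2\tau}<1.$$

Choose $e'$ with $\max\{0,\rho P(-1)\}<e'<\min\{e,\rho\}$, and let $f_i(x_i)=-ne'x_i^2/2$. Then (4) holds for large $N$, and each subproblem has curvature $n(\rho-e')>0$.

For $x=(1,\dots,1)$, only mean modes are present, and (20) becomes $P(z)=e'/\rho$. The function $P$ is continuous on $(-\infty,-1]$ and tends to 1 at $-\infty$. Since $P(-1)<e'/\rho<1$, there is a root $z<-1$.

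(b) Choose $e'$ with $\rho\tau_2/\tau_1<e'<e$. Take two agents with $f_i(x_i)=-e'x_i^2$, and the constraints

$$L(x_1-x_2)=0,\qquad x_1+x_2=0,$$

in this order. The eigenvalues of $A^\top A$ are $2L^2$ and $2$. For large $L$, (4) holds and the subproblems are strongly convex.

For $x=(1,1)$, the first constraint carries only a difference mode and the second only a mean mode. Thus (20) becomes

$$\frac{L^2\zeta}{\zeta+\tau_1}+P(z)=\frac{2e'}\rho,$$

where $P$ has $\tau=\tau_2$ and $\sigma=2\tau_2$. We rewrite this as $\zeta^2=-W(\zeta)/L^2$, with

$$W(\zeta)=(\zeta+\tau_1)\,\zeta\,\big(P(1+\zeta)-2e'/\rho\big).$$

Since $\zeta P=\sigma+\sigma\zeta+O(\zeta^2)$, the function $W$ is analytic near zero, with

$$W(0)=\sigma\tau_1>0,\qquad W'(0)=\sigma+\tau_1(\sigma-2e'/\rho).$$

The implicit function theorem, applied to $\zeta=\mathrm i\sqrt{W(\zeta)}/L$, gives a root

$$\zeta=\frac{\mathrm i\sqrt{W(0)}}L-\frac{W'(0)}{2L^2}+O(L^{-3}).$$

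Therefore

$$|z|^2=1+\frac{2(\tau_1e'/\rho-\tau_2)}{L^2}+O(L^{-3}),$$

which exceeds 1 for large $L$. ■

*Remark 4:* Adding agents with $\mathcal X_i=\{0\}$ and $y_i^1=0$ to example (b) raises the degrees without changing the iteration. For any $2\le q_1\le q_2$, the local rule $\tau_j=1/q_j$ can therefore require $\rho\ge e\,q_2/q_1$. On the same problem, the common stepsize $1/q_2$ needs only $\rho\ge2e$.

## V. Conclusion

We have determined the worst-case penalty threshold for the local convergence of ADAL with a common stepsize, under variational strong convexity of the AL. For $\tau\le1/q$ it never exceeds the threshold of the centralized method, however many agents share a constraint. Constraint-dependent stepsizes raise the threshold by the ratio of the largest stepsize to the smallest, up to a factor of two.

For cone-reducible problems with quadratic growth only, we proved the sufficient bound with constant 3. The examples in Theorem 3(a) belong to this class, so the best constant lies between 2 and 3. We have not determined its value.

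## VI. Appendix

*Proof of Lemma 2:* Suppose first that (A3) holds. Applying it at $(x^*,v^\mu)$ gives (7). Adding that application to the one at $(x,v)$ with $x'=x^*$ gives (8) with $\kappa_0=2\kappa'$.

Now suppose that (A4) holds. Stack the blocks, so that $F=\tilde f+\psi\circ G$ near $x^*$. Since $G'(x)$ is surjective there, the rules for smooth sums and changes of coordinates [15, Exercises 8.8 and 10.7] give

$$\partial F(x)=\nabla\tilde f(x)+G'(x)^\top\partial\psi(G(x)).$$

Each $v\in\partial F(x)$ thus corresponds to a unique $\eta\in\partial\psi(G(x))$, which depends continuously on $(x,v)$. Let $\eta^\mu$ and $\eta^*$ correspond to $(x^*,v^\mu)$ and $(x^*,v^*)$. Testing the subgradient inequality along rays and using homogeneity gives

$$\langle\eta,G(x)\rangle=\psi(G(x)),\qquad\psi^\mu:=\psi-\langle\eta^\mu,\cdot\rangle\ge0.$$

Put $\psi^*=\psi-\langle\eta^*,\cdot\rangle$ and $d=x-x^*$. Let $H$ be the Hessian of $\tilde f+\langle\eta^*,G\rangle$ at $x^*$, and let $Q(d)=\langle d,Hd\rangle+\|Ad\|_E^2$. Taylor's theorem gives

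$$G'(x^*)d=G(x)-\tfrac12G''(x^*)[d,d]+o(\|d\|^2),$$

$$G'(x)d=G(x)+\tfrac12G''(x^*)[d,d]+o(\|d\|^2).$$

Hence, as $x\to x^*$ and $v,v^\mu\to v^*$,

$$\sum_ig_i(x_i)+\tfrac12\|Ad\|_E^2=\psi^\mu(G(x))+\tfrac12Q(d)+o(\|d\|^2),\tag{21}$$

$$\langle v-v^\mu,d\rangle+\|Ad\|_E^2=\psi^\mu(G(x))+Q(d)+o(\|d\|^2).\tag{22}$$

Consider the closed cone $\mathcal C=\{d:\psi^*(G'(x^*)d)=0\}$. For $\bar d\in\mathcal C$, surjectivity provides a curve $x(t)=x^*+t\bar d+o(t)$ with $G(x(t))=tG'(x^*)\bar d$. Along this curve, as $t\downarrow0$, (A2) and (21) with $\mu=\lambda^*$ give

$$Q(\bar d)\ge2\kappa\|\bar d\|^2\quad\text{for all }\bar d\in\mathcal C.\tag{23}$$

We claim that, for $x$ near $x^*$ and $v^\mu$ near $v^*$,

$$\psi^\mu(G(x))+Q(d)\ge\kappa\|d\|^2.\tag{24}$$

Otherwise there is a violating sequence with $d_n\to0$, $v^{\mu_n}\to v^*$, and $d_n/\|d_n\|\to\bar d$. Since $\psi^{\mu_n}\ge0$, we get $Q(\bar d)\le\kappa$. By homogeneity, we also get

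$$\psi^{\mu_n}\big(G(x^*+d_n)/\|d_n\|\big)=O(\|d_n\|).$$

Lower semicontinuity then gives $\bar d\in\mathcal C$, which contradicts (23).

By (24) and $\psi^\mu\ge0$, the right sides of (21) and (22) are at least $\kappa\|d\|^2/4$ for small $\delta$. This proves (7) and (8). ■

The last argument needs only that $Q$ be positive on $\mathcal C\setminus\{0\}$. Suppose that $\lambda^*\in\mathcal M$ and that $\langle d,Hd\rangle>0$ for all nonzero $d\in\mathcal C\cap\ker A$, which is the ordinary second-order sufficient condition. By compactness of the unit sphere, $Q$ is positive on $\mathcal C\setminus\{0\}$ for $E=eI$ with $e$ large. Then (21) and (24) yield (A2) on small balls, as stated in Section III.
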